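\documentclass[english,notitlepage]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{babel}

\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Excitatory and Inhibitory constraints as Random Dilution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fixing the signs of the synapses of a neuron limits what it can learn. For a
linear perceptron with correlated signals and a learned bias, Ingrosso found
by the replica method that the capacity is $1/2$ and that half of the synapses
are silent, whatever the correlations and the proportion of excitatory inputs.
Here I prove these results from one observation about a line segment. It shows
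that, at every finite size, imposing the signs has the same effect in
distribution as deleting each synapse with probability $1/2$ and leaving the
others unconstrained. The capacity then follows by comparing the number of
unknowns with the number of equations, with no duality and no counting of
regions. The same identity reduces the minimal loss and the truncated Gaussian
weight distribution to ordinary ridge regression, and I derive both in full.
\end{abstract}
\maketitle

\section*{Introduction}

Under Dale's law, learning can change the strength of a synapse but not its
sign. The cost of this restriction has mostly been studied with Gardner's
replica approach \cite{Gardner}, and two findings recur: sign constraints halve
the capacity \cite{Amit}, and they set many of the optimal weights exactly to
zero \cite{Brunel,Clopath}. Ingrosso \cite{Ingrosso} treated an analog
perceptron with excitatory (E) and inhibitory (I) inputs that are correlated in
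time. His main result is that, when the bias is learned, the critical capacity
and the fraction of silent synapses both equal $1/2$, for any covariance and
any E-I ratio. He also obtained the minimal loss and the weight distribution
from the spectrum of the covariance. The derivation uses the replica
continuation and is not rigorous.

For the capacity alone, the shortest rigorous route I know is classical. A
separation theorem turns the solvability of a sign-constrained linear system
into a question about half-spaces. This is answered by the theorem of Wendel
\cite{Wendel} and Cover \cite{Cover}, which counts the regions cut out by
hyperplanes in general position through a recursion in their number and in the
dimension. Donoho and Tanner \cite{DonohoTanner} applied that theorem to
non-negative solutions of random linear systems. The count decides whether an
exact solution exists, but it does not describe the optimal weights. Binomial
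laws for the number of zero coordinates have been obtained by separate
arguments, for equilibria of random ecosystems \cite{Servan} and as a case of
an identity for projections onto the chambers of a hyperplane arrangement
\cite{LofanoPaolini,Kabluchko}.

In this work, I replace these arguments with a single exchange. The two optima
obtained by requiring one weight to be non-negative or non-positive are, in
some order, the two optima obtained by leaving it free or deleting it. Several
earlier ideas are close to this one. Randomizing the signs is Wendel's device,
and is the gauge invariance of \cite{Amit}. Lawrence \cite{Lawrence} related
the orthants met by a convex set to subsets of the coordinates. For strictly
convex quadratic functions, a correspondence between sign patterns and supports
is contained in the theory of unique sink orientations
\cite{StickneyWatson,SzaboWelzl,GartnerSchurr}. McDiarmid \cite{McDiarmid}
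compared random orientation with random deletion of the edges of a graph, one
edge at a time. What I add is the direct exchange of optimal weight vectors,
and the resulting identity in law between constrained and diluted regression,
which I have not found stated elsewhere.

The first section sets up the problem and contains the whole proof of the
capacity and of the silent fraction. It ends with the formulas for the loss and
the weights. The Discussion describes the reach of the argument. The Methods
prove the formulas, by a calculation in which sign constraints no longer
appear.

\section*{Results}

\subsection*{Learning with correlated signals}

We use the Gaussian model of \cite{Ingrosso}. There are $N$ inputs and $M\geq2$
patterns. Input $i$ and the target output are the vectors
\[
x_i=\bar x_i\one+\sigma_i\xi_i,\qquad y=\bar y\one+\sigma_y\,\delta y
\]
of $\R^M$, where $\one=(1,\dots,1)^T$ and $\sigma_i,\sigma_y>0$. The vectors
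$\xi_1,\dots,\xi_N,\delta y$ are independent centered Gaussians. Each $\xi_i$
has covariance $C$, and $\delta y$ has covariance $C^y$. Both matrices are
positive definite with unit diagonal, and are otherwise arbitrary. Population
$c\in\{E,I\}$ contains $f_cN$ inputs, up to rounding, which share the values
$\bar x_c$, $\sigma_c$ and a sign, $s_E=1$ or $s_I=-1$. The loss
\[
\frac12\Big|\sum_i w_ix_i+b\one-y\Big|^2+\frac{N\gamma}{2}|w|^2,
\qquad\gamma\geq0,
\]
is minimized over the bias $b\in\R$ and over weights with $s_iw_i\geq0$.

Let $P$ be the orthogonal projection onto $\one^\perp$, a space of dimension
$M-1$. Minimizing over $b$ applies $P$ to the residual. This removes the means
and leaves
\begin{equation}
E(w)=\frac12|Zw-v|^2+\frac{N\gamma}{2}|w|^2,
\label{eq:loss}
\end{equation}
where $Z$ has columns $Z_i=\sigma_iP\xi_i$ and $v=\sigma_yP\delta y$.

We rank weight vectors by their loss, breaking ties in favor of the smaller
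norm. Since $E$ and the norm are convex, \emph{if $u$ is at least as good as
$u'$, then so is every point of the segment between them.}

Call a \emph{box} a product $D=D_1\times\dots\times D_N$ in which each factor
is $[0,\infty)$, $(-\infty,0]$, $\R$ or $\{0\}$. Every box has a unique best
point. For $\gamma>0$ this holds because $E$ is strictly convex and coercive.
For $\gamma=0$ the finitely generated cone $ZD$ is closed, so the minimizers
form a non-empty closed convex set, which has one point of least norm.

\subsection*{Sign constraints and dilution}

Let $w^*$ be the best point under the constraints $s_iw_i\geq0$. We compare it
with a \emph{diluted} perceptron. Form a set $S$ by keeping each input with
probability $1/2$, independently of the others and of the data. Let $w^S$ be
the best point when the weights in $S$ are free and the rest are zero.

Call a function of the data and the weights \emph{even} if it is unchanged by
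each of the $N$ flips $(\xi_i,w_i)\mapsto(-\xi_i,-w_i)$. The loss is even, and
so is the vector $(|w_1|,\dots,|w_N|)$. The latter determines $w^*$, because
$w^*_i=s_i|w^*_i|$.

\begin{theorem}\label{thm:dilution}
For all $N$, $M$ and $\gamma\geq0$, every even function has the same
distribution at $w^*$ as at $w^S$.
\end{theorem}

\begin{proof}
A flip preserves the law of the data and the ranking, and it reverses the
constraint on $w_i$. The law of an even function at $w^*$ is therefore the same
for all sign patterns. So we may choose each factor $D_i$ to be $[0,\infty)$ or
$(-\infty,0]$ by an independent fair coin.

Fix the data, an index $i$, and all factors of a box other than $D_i$. Let
$w^+$, $w^-$, $w^{\rm free}$, $w^0$ be the best points for $D_i=[0,\infty)$,
$(-\infty,0]$, $\R$, $\{0\}$. We claim that
\begin{equation}
(w^+,w^-)=(w^{\rm free},w^0)\qquad\text{or}\qquad(w^+,w^-)=(w^0,w^{\rm free}).
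\label{eq:exchange}
\end{equation}
Suppose that $w^{\rm free}_i\geq0$, the other case being symmetric. Then
$w^+=w^{\rm free}$. The segment from $w^{\rm free}$ to $w^-$ contains a point
whose $i$th coordinate is zero. This point lies in the box of $w^-$, and it is
at least as good as $w^-$ because $w^{\rm free}$ is. By uniqueness it equals
$w^-$. Hence $w^-_i=0$, so $w^-=w^0$.

By Eq~(\ref{eq:exchange}), the $i$th coin may instead choose between $\R$ and
$\{0\}$ without changing the law of the best point given the data. Making this
change for $i=1,\dots,N$ in turn produces $w^S$.
\end{proof}

\subsection*{Capacity and silent synapses}

The critical capacity $\alpha_c$ is the load $\alpha=\lim M/N$ at which, for
$\gamma=0$, the probability of learning all the patterns without error drops
from one to zero. The main result of \cite{Ingrosso} holds in the following
exact form.

\begin{theorem}\label{thm:capacity}
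For every $f_E\in[0,1]$ and all $C$ and $C^y$, the probability of zero error at
$\gamma=0$ is
\begin{equation}
\Pr\big(E(w^*)=0\big)=2^{-N}\sum_{k\geq M-1}\binom Nk .
\label{eq:capacity}
\end{equation}
It tends to $1$ if $\alpha<1/2$ and to $0$ if $\alpha>1/2$, so that
$\alpha_c=1/2$. Moreover, for every $\gamma\geq0$, the $N$ events
$\{w^*_i=0\}$ are independent and each has probability $1/2$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:dilution} we may consider $w^S$. It has zero error when $v$
lies in the span of the columns $Z_i$, $i\in S$. These columns and $v$ are
independent and have densities on $\one^\perp$. Almost surely, then, the error
is zero exactly when $|S|\geq M-1$. This is Eq~(\ref{eq:capacity}), and the
limits follow from $|S|/N\to1/2$.

It remains to see that the weights kept in $S$ do not vanish. Let $Z_S$ be the
matrix of kept columns. For $i\in S$, the least squares formula reads
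$w^S_i=v^T(Z_SZ_S^T+N\gamma)^{\dagger}Z_i$, where $\dagger$ is the
pseudo-inverse. The matrix in this formula maps the span of the kept columns
bijectively onto itself. So $w^S_i$ is the scalar product of $v$ with an
independent non-zero vector of $\one^\perp$, and is almost surely non-zero.
\end{proof}

Eq~(\ref{eq:capacity}) agrees with Wendel's formula for the $N+1$ vectors
$s_1Z_1,\dots,s_NZ_N,-v$. The rule for ties matters only when $\gamma=0$ and
the error is zero, where it selects the exact solution of least norm. Indeed,
if $\gamma=0$ and the error is positive, all minimizers have the same non-zero
residual and use only columns orthogonal to it. Almost surely there are at most
$M-2$ such columns and they are linearly independent, so the minimizer is
unique.

\subsection*{Spectral formulas for the loss and the weights}

Now let $N\to\infty$ with $M/N\to\alpha\in(0,\infty)$. For this part we assume
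that the operator norms $\|C\|$ and $\|C^y\|$ stay bounded, and that the limits
\[
\langle h(\lambda)\rangle=\lim\frac1M\Tr h(C),\qquad
\langle\lambda^yh(\lambda)\rangle=\lim\frac1M\Tr\,C^yh(C)
\]
exist for every continuous $h$. The first is an average over the limiting
eigenvalue distribution $\rho$ of $C$. When $C^y=C$, the second is obtained by
setting $\lambda^y=\lambda$.

Put $\gamma_c=\gamma/\sigma_c^2$, and define $q$ and $A$ by
\begin{equation}
q=\frac12\sum_c\frac{f_c}{A+\gamma_c},\qquad
A=\alpha\Big\langle\frac{\lambda}{1+q\lambda}\Big\rangle .
\label{eq:fixed}
\end{equation}
In terms of these, set
\begin{equation}
\kappa=\frac12\sum_c\frac{f_c}{(A+\gamma_c)^2},\qquad
A_2=\alpha\Big\langle\frac{\lambda^2}{(1+q\lambda)^2}\Big\rangle,\qquad
Q=\frac{\alpha\sigma_y^2}{1-\kappa A_2}
\Big\langle\frac{\lambda^y\lambda}{(1+q\lambda)^2}\Big\rangle,\qquad
\Sigma_c=\frac{\sqrt Q}{\sigma_c(A+\gamma_c)}.
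\label{eq:widths}
\end{equation}

\begin{theorem}\label{thm:spectral}
Suppose that $\gamma>0$, or that $\gamma=0$, $\alpha>1/2$ and $\rho$ has no
atom at zero. Then Eq~(\ref{eq:fixed}) has a unique solution with $q>0$, it
satisfies $\kappa A_2<1$, and the following limits hold in probability.

(a) The minimal loss and the norm of the weights satisfy
\begin{equation}
\frac{E(w^*)}{N}\to e=\frac{\alpha\sigma_y^2}{2}
\Big\langle\frac{\lambda^y}{1+q\lambda}\Big\rangle,\qquad
|w^*|^2\to\frac12\sum_cf_c\Sigma_c^2 .
\label{eq:energy}
\end{equation}
The first limit also holds in mean.

(b) If $f_c>0$, the empirical distribution of $\sqrt Nw^*_i$ over population
$c$ converges weakly to the law of $s_c\Sigma_c\max(g,0)$, with $g$ standard
normal.

(c) With the optimal bias $b^*$, the mean currents are balanced:
\begin{equation}
\sum_iw^*_i\bar x_i+b^*\to\bar y,\qquad
\frac{b^*}{\sqrt N}\to-\frac1{\sqrt{2\pi}}\sum_cs_cf_c\bar x_c\Sigma_c .
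\label{eq:balance}
\end{equation}
\end{theorem}

The proof is in the Methods. These are the predictions of \cite{Ingrosso} for a
learned bias. Our $q$ and $\kappa Q$ are the order parameters
$\Delta\tilde q_w$ and $q_w$ of that work, and for $\sigma_E=\sigma_I=1$
Eq~(\ref{eq:fixed}) becomes its Eq~(4),
\[
\alpha q\Big\langle\frac{\lambda}{1+q\lambda}\Big\rangle=\frac12-\gamma q .
\]
The constant $1/2$ is the probability of keeping a synapse.

For stationary signals with absolutely summable covariance functions, $C$ and
$C^y$ are Toeplitz matrices of bounded norm, asymptotically equivalent to
circulant ones \cite{Gray}. The brackets are then averages over
$\phi\in[0,\pi]$, with $\lambda$ and $\lambda^y$ replaced by the power spectra
$\lambda(\phi)$ and $\lambda^y(\phi)$. This covers the exponential and Gaussian
covariances of \cite{Ingrosso}. Since we do not need $C$ and $C^y$ to commute,
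it also shows that the periodic approximation used there for $C\neq C^y$ is
exact in the limit.

\section*{Discussion}

I have shown that a linear perceptron with sign constraints and a learned bias
is, up to the signs of its weights, distributed like an unconstrained
perceptron on a random half of its inputs. The capacity and the silent fraction
both equal $1/2$ for this one reason. The E-I ratio drops out when the signs
are randomized. The covariance does not affect the capacity because it does not
affect linear independence.

Compared with the argument of Wendel and Cover, the proof keeps the
randomization of signs. The separation theorem, the recursion for the number of
regions and its solution are all replaced by Eq~(\ref{eq:exchange}). General
position is used only at the end, to find the rank of a matrix. Because the
exchange preserves the optimal vector itself, it works equally above the
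capacity and with regularization.

Theorem~\ref{thm:dilution} uses only the invariance of the data under a change
of sign of any one $\xi_i$. Theorem~\ref{thm:capacity} therefore holds, with
the same proof, for independent signals with densities and symmetric input
fluctuations, Gaussian or not. Some condition on the rank is necessary: if
$C=C^y$ is singular, the proof gives Eq~(\ref{eq:capacity}) with the rank of
$PCP$ in place of $M-1$.

Two further calculations of \cite{Ingrosso} are not treated here. One concerns
a bias fixed in advance, for which the means remain in the loss and the flips
are no longer a symmetry. The other concerns inputs with prescribed singular
values and uniformly random singular vectors. Theorem~\ref{thm:dilution}
applies to that ensemble, but I have not evaluated the resulting unconstrained
problem.

\section*{Methods}

The loss and the magnitudes $|w_i|$ are even, so by
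Theorem~\ref{thm:dilution} we can compute them for the diluted perceptron. Put
$J_i=\sigma_i\sqrt Nw_i$, $\gamma_i=\gamma/\sigma_i^2$ and
$z_i=P\xi_i/\sqrt N$. The $z_i$ are independent Gaussians with covariance
$\tilde C/N$, where $\tilde C=PCP$, and the loss is
\begin{equation}
\frac12\Big|\sum_{i\in S}J_iz_i-v\Big|^2+\frac12\sum_{i\in S}\gamma_iJ_i^2 .
\label{eq:ridge}
\end{equation}
We denote its minimum by $Ne_N$, and regard $\gamma_E$ and $\gamma_I$ as
independent parameters.

\subsection*{Self-consistent equation}

Write $A(q)$ for the second expression in Eq~(\ref{eq:fixed}). The first
equation is equivalent to
\[
\sum_c\frac{f_c}{qA(q)+\gamma_cq}=2 .
\]
Since $\langle\lambda\rangle=1$, the function
$qA(q)=\alpha\langle q\lambda/(1+q\lambda)\rangle$ increases strictly from
zero. The left side thus decreases strictly from $+\infty$. Its limit as
$q\to\infty$ is $0$ when the $\gamma_c$ are positive, and $1/\alpha<2$ in the
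unregularized case of the theorem. There is therefore exactly one positive
root.

At the root, $\kappa\leq q/A$ and $A_2<A/q$, so $1-\kappa A_2>0$. This number
is the derivative in $q$ of $q-\frac12\sum_cf_c/(A(q)+\gamma_c)$. By the
implicit function theorem, $q$ is a smooth function of $(\gamma_E,\gamma_I)$,
also near the origin in the unregularized case, and
\begin{equation}
\frac{\partial q}{\partial\gamma_c}
=-\frac{f_c}{2(A+\gamma_c)^2(1-\kappa A_2)},\qquad
2\frac{\partial e}{\partial\gamma_c}
=\frac{f_cQ}{2(A+\gamma_c)^2}=\frac{f_c}{2}\sigma_c^2\Sigma_c^2 .
\label{eq:derivative}
\end{equation}

\subsection*{Ridge regression on the kept inputs}

\subsubsection*{Minimal loss}

Let $\gamma_E,\gamma_I>0$. We follow the leave-one-out calculation for sample
covariance matrices \cite{MarchenkoPastur,SilversteinBai}. Minimizing
Eq~(\ref{eq:ridge}) gives
\[
e_N=\frac{v^TGv}{2N},\qquad
G=\Big(1+\sum_{i\in S}\frac{z_iz_i^T}{\gamma_i}\Big)^{-1}.
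\]
Let $G_i$ be the same matrix with input $i$ omitted, and let $\tr=\frac1N\Tr$.
Below, $B$ is any deterministic matrix of bounded norm. The sign $\simeq$ means
equality up to an error of $L^2$ norm $O(N^{-1/2})$, uniformly in $i$ and $B$.

We use two standard variance bounds. First, for a centered Gaussian $u\in\R^M$
with covariance $K$, the form $u^TBu$ has mean $\Tr BK$ and variance at most
$2M\|B\|^2\|K\|^2$. Second, if $F$ is a function of independent variables and
$F_i$ does not depend on the $i$th of them, then
$\Var F\leq\sum_i\Ex(F-F_i)^2$. This is the Efron--Stein inequality
\cite[Theorem 3.1]{BLM}.

We have $0\leq G\leq G_i\leq1$, and $G_i-G$ has rank at most one. Hence
$|\tr BG-\tr BG_i|\leq\|B\|/N$. The second bound, applied to the pairs
$(z_i,1_{i\in S})$, gives $\tr BG\simeq\Ex\tr BG$. Since $z_i$ is independent
of $G_i$, the first bound then gives
\begin{equation}
z_i^TG_iBz_i\simeq\tr B\tilde CG_i\simeq\Ex\tr B\tilde CG .
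\label{eq:forms}
\end{equation}
By the Sherman--Morrison formula,
\[
1-G=\sum_{i\in S}\frac{z_iz_i^TG}{\gamma_i}
=\sum_{i\in S}\frac{z_iz_i^TG_i}{\gamma_i+z_i^TG_iz_i}.
\]
Multiply on the left by $B$ and take $\Ex\tr$. The denominators are at least
$\gamma_i$, so we can insert Eq~(\ref{eq:forms}) in both numerator and
denominator. As $\Pr(i\in S)=1/2$, we obtain
\[
\tr B-\Ex\tr BG\simeq q_N\,\Ex\tr B\tilde CG,\qquad
q_N=\frac1{2N}\sum_{i=1}^N\frac1{\gamma_i+a_N},\qquad a_N=\Ex\tr\tilde CG .
\]
Replacing $B$ by $B(1+q_N\tilde C)^{-1}$ yields
\begin{equation}
\tr BG\simeq\tr B(1+q_N\tilde C)^{-1}\simeq\tr B(1+q_NC)^{-1}.
\label{eq:equivalent}
\end{equation}
The last step holds because $\tilde C-C$ has rank at most two, so the two
inverses differ by a matrix of rank at most two and norm at most one. For the
same reason, $\tilde C$ and $PC^yP$ can be replaced by $C$ and $C^y$ in the
traces that follow.

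The choice $B=\tilde C$ gives $a_N=\tr C(1+q_NC)^{-1}+o(1)$. Since $a_N$ is
non-negative and bounded, $q_N$ stays in a compact subset of $(0,\infty)$. The
right side of Eq~(\ref{eq:equivalent}) is uniformly Lipschitz in $q_N$, so
every limit point of $(q_N,a_N)$ solves Eq~(\ref{eq:fixed}). By uniqueness,
$q_N\to q$. Finally, $v$ is independent of $G$ and has covariance
$\sigma_y^2PC^yP$, whence
\[
e_N\simeq\frac{\sigma_y^2}{2}\tr C^yG
\simeq\frac{\sigma_y^2}{2}\tr C^y(1+q_NC)^{-1}\to e .
\]

\subsubsection*{Distribution of the weights}

Let $J_c$ be the vector of optimal $J_i$ over the $k_c$ kept inputs of
population $c$, so that $k_c/N\to f_c/2$. Take $0<t<\gamma_c$. Using the
optimum at $\gamma_c$ as a trial vector at $\gamma_c\pm t$, we find
\[
\frac{e_N(\gamma_c+t)-e_N(\gamma_c)}{t}\leq\frac{|J_c|^2}{2N}
\leq\frac{e_N(\gamma_c)-e_N(\gamma_c-t)}{t}.
\]
Let $N\to\infty$ and then $t\to0$. By Eq~(\ref{eq:derivative}),
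\begin{equation}
\frac{|J_c|^2}{N}\to\frac{f_c}{2}\sigma_c^2\Sigma_c^2
\label{eq:radius}
\end{equation}
in probability. Dividing by $\sigma_c^2$ and summing over $c$ gives the norm in
Eq~(\ref{eq:energy}).

Now condition on $S$. Multiplying the $M\times k_c$ matrix of kept columns of
population $c$ on the right by an orthogonal matrix $O$ preserves the law of
the data, and changes $J_c$ into $O^TJ_c$. So $J_c$ is rotationally invariant.
It has the law of $|J_c|\,u/|u|$, with $u$ an independent standard Gaussian
vector in $\R^{k_c}$. By Eq~(\ref{eq:radius}), $|J_c|/|u|\to\sigma_c\Sigma_c$.
The law of large numbers for the coordinates of $u$ shows that the empirical
distribution of the kept weights $\sqrt Nw^S_i=J_i/\sigma_c$ tends to a
centered Gaussian of variance $\Sigma_c^2$. The remaining weights,
asymptotically one half, are zero. Taking absolute values and applying
Theorem~\ref{thm:dilution} proves part (b) for $\gamma>0$.

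\subsubsection*{Unregularized case}

Let $\alpha>1/2$ and $\rho(\{0\})=0$. There are $\delta>0$ and $\alpha'>1/2$
such that, for large $N$, at least $m=\lceil\alpha'N\rceil$ eigenvalues of
$\tilde C$ exceed $\delta$. Keeping only these eigendirections shows that the
Gram matrix of the $z_i$, $i\in S$, is at least $\delta\,\Gamma^T\Gamma/N$,
where $\Gamma$ is an $m\times|S|$ matrix of independent standard Gaussians. For
$k\leq m$, the least singular value of such an $m\times k$ matrix exceeds
$\sqrt m-\sqrt k-t$ with probability at least $1-\exp(-t^2/2)$
\cite[Theorem II.13]{DavidsonSzarek}. Since $|S|/N\to1/2<\alpha'$, there is a
constant $\eta>0$ such that $Z_S^TZ_S\geq N\eta$ with probability tending to
one.

Write $w_\gamma$ for the kept weights at regularization $\gamma$. On this
event, $w_\gamma=(Z_S^TZ_S+N\gamma)^{-1}Z_S^TZ_Sw_0$ and $|Z_Sw_0|\leq|v|$, so
\[
|w_0|^2\leq\frac{|v|^2}{N\eta},\qquad
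|w_\gamma-w_0|\leq\frac\gamma\eta|w_0|,\qquad
0\leq e_N(\gamma)-e_N(0)\leq\frac\gamma2|w_0|^2 .
\]
The variable $|v|^2/N$ is bounded in $L^2$. We may therefore let $N\to\infty$
and then $\gamma\to0$. As $q$ is continuous at $\gamma=0$,
Eqs~(\ref{eq:energy}) and (\ref{eq:radius}) hold there too. The loss converges
in mean because $0\leq e_N\leq|v|^2/2N$. The rotation argument is unchanged,
which completes parts (a) and (b).

\subsubsection*{Bias and balance}

For given weights, the optimal bias makes the residual sum to zero:
\[
\sum_iw_i\bar x_i+b-\bar y=\frac{\sigma_y}{M}\one^T\delta y-\sum_id_iw_i,
\qquad d_i=\frac{\sigma_i}{M}\one^T\xi_i .
\]
The right side is even, so we evaluate it at $w^S$. Its first term has variance
$O(1/N)$, and $\Ex|d|^2=O(1)$. We have $w^S=Lv$, where the matrix $L$ depends
only on $S$ and the inputs. Its norm is at most $(N\gamma)^{-1/2}$ for
$\gamma>0$, and at most $(N\eta)^{-1/2}$ on the event above for $\gamma=0$.
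Given $S$ and the inputs, $d^TLv$ is thus a centered Gaussian of variance
$O(|d|^2/N)$. This proves the first limit in Eq~(\ref{eq:balance}).

By part (a), the empirical distributions in part (b) have second moments that
are bounded in probability. Their means therefore converge to
$s_c\Sigma_c\,\Ex\max(g,0)=s_c\Sigma_c/\sqrt{2\pi}$. Dividing the first limit
in Eq~(\ref{eq:balance}) by $\sqrt N$ now gives the second, and
Theorem~\ref{thm:spectral} is proved.

\end{document}
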